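# Certified Inventory Control under Scarce Supply: Poisson Demand Is the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service level can be certified under arbitrary demand if the controller is always able to order enough to rule out a shortage. We remove this assumption. Many locations share a scarce, time-varying supply, and we assume only that a clairvoyant planner could have met the demand with a fraction $1/\kappa$ of the storage and a fraction $\rho$ of the supply. We find the exact threshold for the fill rates that can be certified in networks of any size. It equals the fill rate of one isolated stock with steady supply and Poisson demand. A deterministic policy with integral action certifies every lower rate, at all locations and all times, up to an additive term logarithmic in the number of locations. No randomized policy can guarantee a higher rate, even on average over locations. The result also gives the optimal competitive ratio of fractional multi-queue packet buffering for every amount of extra buffer space and speed.

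## 1. Introduction

Safety stocks are usually sized from a probabilistic model of demand [1], and so are the rules for sharing a stock among customers with individual service targets [2]. Hult, Zachariah and Stoica [3] showed that no such model is needed for a single item. Building on conformal PID control [4], they add integral action to an order policy and certify its service level on every bounded demand sequence.

Their argument needs a *safe action*: after too many stockouts, the policy orders up to the largest possible demand. The same fallback is available in recent studies of the cost of coverage guarantees [5, 6]. For critical resources it is often missing. Hospitals draw on a common supply of blood or medicine, and protecting one of them exposes the others.

This letter determines what can be certified without a safe action. Suppose that a planner who knew the future could have met all demand with a fraction $1/\kappa$ of our storage and a fraction $\rho$ of our supply. We prove that the supremum of the fill rates that can be certified at every location, in networks of any size, is

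$$
1-\alpha_\star=\frac1\rho\Big(1-\frac1{m(\kappa)}\Big),\qquad m(x)=\sum_{j=0}^{\lfloor x\rfloor}\frac{(\rho(j-x))^j}{j!}\,e^{\rho(x-j)} . \tag{1}
$$

The number $\alpha_\star$ is the classical loss fraction of an M/D/1 dam with capacity $\kappa$ and load $\rho$ [7]. A formula for Poisson demand is thus exact in a problem with no stochastic assumptions.

The closest earlier work concerns packet buffering in multi-queue switches. This corresponds to equal locations and a single constant supply, with empty shelf space playing the role of a queue, and its objective is total throughput. For $\kappa=\rho=1$, the fraction $1-1/e$ was attained by Azar and Richter [8] and by Azar and Litichevskey [9]. Bienkowski [10] proved it optimal. With extra resources, Albers and Schmidt [11] obtained the fractions $\kappa/(\kappa+1)$ for $\rho=1$, and $1/(1+\rho)$ for $\kappa=1$ and integer $1/\rho$. Losses of order $1/\kappa$ are also known in adversarial routing [12]. For other allocation models with adversarial replenishment or an unknown shared supply, see [13, 14].

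Formula (1) strictly improves both bounds of [11] and is optimal for all $(\kappa,\rho)$. It holds for unequal locations and arbitrary convex supply constraints, and the guarantee applies to each location separately. To our knowledge, the optimal value was previously known only at $\kappa=\rho=1$, and the guarantee for individual locations is new even there.

**Notation.** We write $x^+=\max\{x,0\}$, $a\wedge b=\min\{a,b\}$ and $H_K=\sum_{r=1}^K1/r$.

## 2. Problem formulation

There are $n$ locations, or item types. Fix $\kappa,\rho>0$ and $\sigma_1,\dots,\sigma_n>0$. Location $i$ can store $\kappa\sigma_i$ units of a divisible good and starts full.

In period $t=0,1,\dots$ the controller first sees a *supply set* $\mathcal U_t\subseteq\mathbb R^n_+$. This set is nonempty, closed and convex, and it is closed under decreasing coordinates within $\mathbb R^n_+$. Two examples are a *pool* $\{u\ge0:\sum_iu_i\le b\}$ and a *budget* $\{u\ge 0:\sum_ic_{t,i}u_i\le b_t\}$ with varying prices $c_{t,i}\ge0$.

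The controller orders $U_t\in\mathcal U_t$ subject to $X_{t,i}+U_{t,i}\le\kappa\sigma_i$. It then observes a demand $W_t\in\mathbb R_+^n$, and the stock evolves as

$$
X_{t+1,i}=(X_{t,i}+U_{t,i}-W_{t,i})^+ . \tag{2}
$$

The cumulative demand and the cumulative loss are

$$
D_{t,i}=\sum_{\tau<t}W_{\tau,i},\qquad L_{t,i}=\sum_{\tau<t}(W_{\tau,i}-X_{\tau,i}-U_{\tau,i})^+ .
$$

Supply may be zero, so any guarantee must refer to what was possible.

**Definition 1 (Reference plan).** A reference plan is a sequence of orders $U_t^*\in\rho\,\mathcal U_t$, chosen in hindsight, whose stock follows (2) with $X^*_{0,i}=\sigma_i$ and satisfies $X^*_{t,i}+U^*_{t,i}\le\sigma_i$. Its cumulative loss is denoted by $L^*_{t,i}$. A sequence of supplies and demands is *servable* if some reference plan loses nothing.

The controller knows $\kappa$, $\rho$ and $\sigma$, but it does not know the plan. We call a policy *admissible with fill rate $1-\alpha$* if there is a constant $c$ such that, on every servable sequence,

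$$
\boxed{\;L_{t,i}\le\alpha D_{t,i}+c\,\sigma_i\quad\text{for all } t \text{ and all } i.\;} \tag{3}
$$

The constant may depend on the network, but not on $t$ or on the sequence. Our problem is to find the rates for which every network has an admissible policy.

Our policies are deterministic and their guarantees hold path by path. Supply and demand may therefore react to the stock levels, and servability refers to the realized sequence.

## 3. Method

We show that every $\alpha>\alpha_\star$ can be certified (Theorem 4) and that no $\alpha<\alpha_\star$ can (Theorem 6). Both directions rest on one identity, given in Lemma 1.

Four devices are borrowed. They are the cyclic splitting of a buffer into unit buffers [15], greedy allocation against a concave potential [16], exponential potentials for controlling many constraints [17], and an adversary that recurses on the locations it has just depleted [10]. The proofs do not use any results from these papers.

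### 3.1. Price function

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1]$. For $x\ge0$, set

$$
m(x)=\sum_{k\ge0}\rho^k\,\Pr[\xi_1+\dots+\xi_k\le x]. \tag{4}
$$

The $k$th term is at most $(\rho x)^k/k!$, so $m$ is finite and continuous. It is strictly increasing, with $m(0)=1$. Conditioning on $\xi_1$ gives

$$
m(x)=1+\rho\int_{(x-1)^+}^x m(s)\,ds. \tag{5}
$$

Hence $m'(x)=\rho\,(m(x)-m(x-1))$ at noninteger $x$, where $m=0$ on the negative axis. This equation determines $m$ on successive unit intervals. Termwise differentiation shows that the finite sum in (1) solves it, so the two definitions of $m$ agree.

**Definition 2 (Price function).** For $0\le x\le\kappa$, let

$$
p(x)=1-\frac{m(x)}{m(\kappa)},\qquad P(x)=\int_0^xp(s)\,ds .
$$

**Lemma 1.** *The function $p$ is decreasing and $\rho$-Lipschitz, with $p(\kappa)=0$ and $0\le p\le 1\wedge\rho$. Moreover $0<\alpha_\star<1$, and for all $y\in[0,\kappa]$,*

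$$
(1-y)^++P(y)-P\big((y-1)^+\big)=\alpha_\star+\frac{p(y)}{\rho}. \tag{6}
$$

*Proof.* Clearly $p$ decreases from $p(0)<1$ to $p(\kappa)=0$. For $x\le x'\le\kappa$, (5) gives $m(x')-m(x)\le\rho\,m(\kappa)(x'-x)$, which is the Lipschitz bound. Also by (5),

$$
P(y)-P\big((y-1)^+\big)=y\wedge1-\frac{m(y)-1}{\rho\,m(\kappa)}=y\wedge 1-\frac{p(0)-p(y)}{\rho}.
$$

Now $p(0)/\rho=1-\alpha_\star$ and $(1-y)^++y\wedge1=1$, which proves (6). Taking $y=\kappa$ in (6) shows that $\alpha_\star>0$, so $p\le p(0)<\rho$. Finally, $\alpha_\star<1$ because $p(0)>0$. ∎

**Remark 1.** Consider one stock $X_t\in[0,\kappa]$ in continuous time. It fills at rate $1/\rho$ and faces unit demands that arrive as a Poisson process of rate one. If $L_t$ is its cumulative loss, then (6) says that $L_t-P(X_t)$ has drift $\alpha_\star$ in every state. This system therefore loses a fraction $\alpha_\star$ of its demand in the long run.

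### 3.2. Lane policies and associated gains

Identity (6) concerns demands of size one. To handle arbitrary sizes, the controller keeps a virtual copy of each location, divided into *lanes* $\omega\in[0,1)$. A lane has a stock $x_i(\omega)\in[0,\kappa]$, initially $\kappa$. It also has an error state $E_i(\omega)$, initially $0$.

Identify the demand of period $t$ at location $i$ with the interval $[D_{t,i},D_{t+1,i})$. Its points $z$ are processed in increasing order, and $z$ *visits* the lane $\omega=z/\sigma_i \bmod 1$. Let $y_i(z)$ be the lane stock that $z$ finds. The visit performs the update

$$
x_i(\omega)\leftarrow(y_i(z)-1)^+,\qquad E_i(\omega)\leftarrow E_i(\omega)+(1-y_i(z))^+-\alpha . \tag{7}
$$

Thus each lane sees only unit demands, and $E_i(\omega)$ integrates its loss in excess of the target $\alpha$.

**Definition 3 (Lane policy).** Let $f_i(x,E)$ be convex, nonincreasing and continuously differentiable in $x\in[0,\kappa]$. Suppose that the *associated gain* $g_i=-\partial f_i/\partial x$ vanishes at $x=\kappa$. Define the potential

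$$
V=\sum_i\sigma_i\int_0^1f_i\big(x_i(\omega),E_i(\omega)\big)\,d\omega .
$$

In period $t$, the lane policy raises the lane stocks from $x_i(\omega)$ to values $\bar x_i(\omega)\in[x_i(\omega),\kappa]$. It chooses them to minimize $V$ subject to

$$
U_t:=\Big(\sigma_i\int_0^1(\bar x_i-x_i)\,d\omega\Big)_{i\le n}\in\mathcal U_t . \tag{8}
$$

It orders $U_t$, observes the demand and applies (7).

In this minimization, $\bar x_i$ is taken to be constant on the half-open intervals obtained by cutting $[0,1)$ at the points $D_{\tau,i}/\sigma_i\bmod1$, $\tau\le t$. By induction, $x_i$ and $E_i$ are constant on the same intervals. Each step is therefore a convex program with at most $n(t+1)$ variables and a nonempty compact feasible set.

**Lemma 2.** *A lane policy respects the storage limits, and its loss satisfies*

$$
L_{t,i}\le\widehat L_{t,i}:=\int_0^{D_{t,i}}(1-y_i(z))^+\,dz .
$$

*Proof.* Omit the index $i$, and let $\widehat X_t=\sigma\int x\,d\omega$ be the virtual stock at the start of period $t$. Since $dz=\sigma\,d\omega$,

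$$
\widehat X_{t+1}=\widehat X_t+U_t-W_t+(\widehat L_{t+1}-\widehat L_t)\ge(\widehat X_t+U_t-W_t)^+ .
$$

Induction gives $X_t\le\widehat X_t$, so $X_t+U_t\le\sigma\int\bar x\,d\omega\le\kappa\sigma$. Both $X_t-L_t$ and $\widehat X_t-\widehat L_t$ equal $\kappa\sigma+\sum_{\tau<t}U_\tau-D_t$. Hence $L_t\le\widehat L_t$. ∎

The next lemma replaces the safe action. Let $\Delta_t\ge0$ be the decrease of $V$ caused by the order in period $t$. Let $\pi_i(z)$ be the gain of the lane visited by $z$, evaluated just before the visit.

Given a reference plan, let $S_{t,i}\subseteq[0,D_{t,i})$ be the demand that it serves before period $t$. In each period $\tau$, the plan serves the initial half-open segment of length $W_{\tau,i}\wedge(X^*_{\tau,i}+U^*_{\tau,i})$.

**Lemma 3.** *For every lane policy, every reference plan and every $t$,*

$$
B_t:=\sum_{\tau<t}\Delta_\tau-\frac1\rho\sum_i\int_{S_{t,i}}\pi_i(z)\,dz\;\ge\;0 .
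$$

*Proof.* Let $\lambda_{\tau,i}$ be the largest lane gain at location $i$ just after the order in period $\tau$.

*Step 1: $\sum_i\lambda_{\tau,i}u_i\le\Delta_\tau$ for all $u\in\mathcal U_\tau$.* We may set $u_i=0$ wherever $\lambda_{\tau,i}=0$. Let $I_i$ be an interval of constancy on which the gain equals $\lambda_{\tau,i}$, and put

$$
\tilde x_i=x_i+\frac{u_i}{\sigma_i|I_i|}\mathbf 1_{I_i}.
$$

If $u_i>0$, the gain on $I_i$ is positive, so $\bar x_i<\kappa$ there. For small $\theta>0$, the stocks $(1-\theta)\bar x+\theta\tilde x$ therefore lie between $x$ and $\kappa$. They correspond to the order $(1-\theta)U_\tau+\theta u\in\mathcal U_\tau$, so they are feasible.

Write $\bar g_i=g_i(\bar x_i,E_i)$. The optimality of $\bar x$ gives $\sum_i\sigma_i\int\bar g_i\,(\tilde x_i-\bar x_i)\,d\omega\le0$. Consequently,

$$
\sum_i\lambda_{\tau,i}u_i=\sum_i\sigma_i\int\bar g_i\,(\tilde x_i-x_i)\,d\omega\le\sum_i\sigma_i\int\bar g_i\,(\bar x_i-x_i)\,d\omega\le\Delta_\tau ,
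$$

where the last inequality follows from the convexity of $f_i$.

*Step 2: $\int_{S_{t,i}}\pi_i\,dz\le\sum_{\tau<t}\lambda_{\tau,i}U^*_{\tau,i}$.* Let the plan use its stock in first-in, first-out order. The points that it serves from the delivery of period $\tau$ have measure at most $U^*_{\tau,i}$.

Just after that delivery the plan holds at most $\sigma_i$ units, and by (2) they go to the very next points of demand. Each such point $z$ thus lies in $[D_{\tau,i},D_{\tau,i}+\sigma_i)$. Successive visits to a lane are $\sigma_i$ apart, so $z$ makes the first visit to its lane after the order in period $\tau$. Until that visit, the error state of the lane is unchanged and its stock can only rise. Since $g_i$ is nonincreasing in $x$, we get $\pi_i(z)\le\lambda_{\tau,i}$.

A point served from the plan's initial stock has $z<\sigma_i$. It finds a full lane, so $\pi_i(z)=0$. This completes Step 2.

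The lemma follows by applying Step 1 to $u=U^*_\tau/\rho$ and summing over $\tau<t$. ∎

### 3.3. Admissible policy

The following bound holds for arbitrary sequences, servable or not. It involves the number of shortages of a reference plan,

$$
N_t^*=\sum_{\tau<t}\max_j\Big\lceil\frac{L^*_{\tau+1,j}-L^*_{\tau,j}}{\sigma_j}\Big\rceil .
$$

If $W_{\tau,j}\le\sigma_j$ throughout, $N_t^*$ counts the periods in which the plan falls short somewhere.

**Theorem 4.** *Let $\alpha>\alpha_\star$ and $\eta=2(\alpha-\alpha_\star)$. Consider the lane policy with*

$$
f_i(x,E)=\sigma_i^{-1}\exp\big(\eta\,(E-P(x))\big). \tag{9}
$$

*For every sequence of supplies and demands, every reference plan, and all $t$ and $i$,*

$$
L_{t,i}\le\alpha D_{t,i}+\sigma_i\Big(\frac{\ln n}{2(\alpha-\alpha_\star)}+N^*_t\Big). \tag{10}
$$

*In particular, the policy is admissible with fill rate $1-\alpha$.*

**Remark 2.** The associated gain is $g_i=\eta\,p(x)f_i$. With a pooled supply, the policy always fills the lanes with the largest gain. The factor $p(x)$ favours low stocks, and the factor $\exp(\eta E)$ is the integral action.

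*Proof.* Since $P$ is concave and nondecreasing with $P'(\kappa)=0$, the function (9) meets Definition 3.

Consider a visit $z$ that finds stock $y$, and put $a=\eta\,p(y)/\rho$. By Lemma 1, $0\le a\le\eta$. By (6) and (7), the visit changes $E-P(x)$ by $p(y)/\rho-\eta/2$. It therefore multiplies $f_i$ by

$$
\exp(a-\eta^2/2)\le\exp(a-a^2/2)\le1+a\le \exp(\eta).
$$

In particular, it increases $f_i$ by at most $af_i=\pi_i(z)/\rho$. Since $dz=\sigma_i\,d\omega$, the visits from a set of demand points increase $V$ by at most $\rho^{-1}\int\pi_i\,dz$ over that set.

Let $V_t$ be the potential at the start of period $t$. We follow $V+B$ through the period in three stages.

1. The order lowers $V$ by $\Delta_t$ and raises $B$ by $\Delta_t$.
2. Process, at all locations, the demand that the plan serves. This raises $V$ by no more than it lowers $B$. Afterwards $B$ equals $B_{t+1}$, which is nonnegative by Lemma 3.
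3. Process the demand that the plan loses. It visits each lane at most $k=N^*_{t+1}-N^*_t$ times, so it multiplies $V$ by at most $\exp(\eta k)$.

Hence $V_{t+1}+B_{t+1}\le \exp(\eta k)(V_t+B_t)$. Since $B_0=0$ and $B_t\geq 0$,

$$
V_t\le \exp(\eta N_t^*)\,V_0=n\exp\big(\eta N_t^*-\eta P(\kappa)\big).
$$

Keep only location $i$ in $V_t$ and use $P(x)\le P(\kappa)$. This gives $\int \exp(\eta E_i)\,d\omega\le n\exp(\eta N_t^*)$. By Jensen's inequality,

$$
\int_0^1 E_i\,d\omega\le\frac{\ln n}{\eta}+N_t^* .
$$

Finally, (7) shows that $\sigma_i\int E_i\,d\omega=\widehat L_{t,i}-\alpha D_{t,i}$. Lemma 2 now gives (10). ∎

If only total service matters, the rate $1-\alpha_\star$ itself is attained, against every plan and with no additive term.

**Theorem 5.** *Let $v_1,\dots,v_n\ge0$ be unit values, and consider the lane policy with $f_i(x,E)=-v_iP(x)$. For every sequence, every reference plan and every $t$,*

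$$
\sum_iv_i\,(D_{t,i}-L_{t,i})\ge(1-\alpha_\star)\sum_iv_i\,(D_{t,i}-L^*_{t,i}). \tag{11}
$$

*Proof.* Put $d(y)=P(y)-P((y-1)^+)$. Since $p\le1$, we have $y\wedge1-d(y)\ge0$. Identity (6) can be written as

$$
y\wedge1-d(y)+p(y)/\rho=1-\alpha_\star .
$$

The potential is smallest when all lanes are full, so $V_t\ge V_0$. This means that

$$
\sum_iv_i\int_0^{D_{t,i}} d(y_i(z))\,dz\ge\sum_{\tau<t}\Delta_\tau .
$$

Here $\pi_i(z)=v_i\,p(y_i(z))$. Lemma 2, the last display and Lemma 3 give, in turn,

$$
\begin{aligned}
\sum_iv_i(D_{t,i}-L_{t,i})&\ge\sum_iv_i\int_0^{D_{t,i}}(y_i\wedge1)\,dz\\
&\ge\sum_iv_i\int_0^{D_{t,i}}\big(y_i\wedge1-d(y_i)\big)\,dz+\sum_{\tau<t}\Delta_\tau\\
&\ge\sum_iv_i\int_{S_{t,i}}\Big(y_i\wedge1-d(y_i)+\frac{p(y_i)}\rho\Big)dz .
\end{aligned}
$$

The last expression equals $(1-\alpha_\star)\sum_iv_i|S_{t,i}|$, which is the right side of (11). ∎

### 3.4. Matching lower bounds

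**Theorem 6.** *Let all $\sigma_i=1$, and let $K\ge2$, $R\ge1$ and $k\ge1$ be integers. In each setting below, fix any policy, possibly randomized. Then there is a nonrandom servable sequence, with demands in $\{0,1\}$, that has the stated property.*

*(a) For $n=K^R$ and the constant pool $\{u\ge0:\sum_iu_i\le1/\rho\}$: for every multiple $T$ of $nR$, we have $\sum_iD_{T,i}=T$ and*

$$
\mathbb E\sum_iL_{T,i}\ge\Big(\alpha_\star-\frac{H_K}{\rho K}-\frac\kappa R\Big)T .
$$

*(b) For $n=k^2$ and budget sets: for every $T$, we have $\sum_iD_{T,i}=kT$ and*

$$
\mathbb E\sum_iL_{T,i}\ge\Big(\alpha_\star-\frac2{\rho\sqrt n}\Big)kT-n\kappa .
$$

*(c) In the setting of (a): for some $i$ and $T$, we have $D_{T,i}=R$ and $\mathbb E\,L_{T,i}\ge R-R/(\rho K)-\kappa$.*

**Remark 3.** Taking $K$ and $R$ large in (a) rules out every $\alpha<\alpha_\star$, even with an $o(T)$ allowance and even for total service. The factor in (11) is therefore optimal as well. Part (b) shows that the threshold is accurate to within $2/(\rho\sqrt n)$ for a given square $n$. Part (c) with $K\ge2/(\rho(1-\alpha))$ forces $c\ge\frac{1-\alpha}2\log_Kn-\kappa$ in (3), so the term of order $\ln n$ in (10) is necessary.

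*Proof.* Throughout, stocks, orders and losses mean their expectations over the policy's random choices. The sequence is built from these expectations, so it is nonrandom. Expected orders obey the same linear supply constraints as actual orders.

Suppose that a set of locations has mean stock $y$ and that each of them receives a unit demand. If the mean loss is $\ell\ge0$, the new mean stock is $x'=y-1+\ell\ge0$. Hence

$$
x'-(y-1)^+=\ell-(1-y)^+\ge0 .
$$

Since $p\le1$, identity (6) implies

$$
\ell+P(y)-P(x')\ge\alpha_\star+p(y)/\rho . \tag{12}
$$

*(a)* We construct a cycle of $nR$ periods that can start from any state, and we repeat it.

During a cycle, the locations that have not been retired are partitioned into *groups*. A group of depth $j\in\{0,\dots,R-1\}$ consists of at most $K$ *blocks*, each of $K^{R-j-1}$ locations. Initially all locations form one group of depth $0$ with $K$ blocks. While a group remains, perform the following step.

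1. Choose a group with the smallest mean stock $x$. Suppose that it has depth $j$ and consists of $r$ blocks of size $s$.
2. Let $s$ periods pass, with demand only in the last one. After the order of that period, choose a block of this group with the smallest mean stock $y$. Give a unit demand to each of its locations.
3. Remove this block from the group, and discard the group if it is empty. If $j<R-1$, the block becomes a new group of depth $j+1$, split into $K$ blocks. Otherwise it is a single location, which is retired.

A reference plan can fill the $s$ chosen locations one per period, so the sequence is servable. Every location receives exactly $R$ demands. The cycle therefore has total demand $nR$ and length $nR$.

Define

$$
\Phi=\sum_{\text{groups }G}|G|\,P(\text{mean stock of }G)+\sum_{\text{retired }i}P(\text{stock of }i\text{ at retirement}).
$$

Then $0\le\Phi\le n\kappa$. We bound its change in one step.

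The orders total at most $s/\rho$, and every group starts with mean stock at least $x$. By the concavity of $P$, the orders raise $\Phi$ by at most $p(x)s/\rho$.

The mean stock of the chosen group rises by at most $1/(\rho r)$, so $y\le x+1/(\rho r)$. Lemma 1 then gives $p(y)\ge p(x)-1/r$.

Separating the block from its group, just before the demand, does not raise $\Phi$, again by concavity. Applying (12) to the block, we obtain

$$
(\text{loss in the step})-(\text{change in }\Phi)\ge s\Big(\alpha_\star+\frac{p(y)-p(x)}\rho\Big)\ge s\Big(\alpha_\star-\frac1{\rho r}\Big).
$$

Each group is chosen once for each $r=K,\dots,1$, always with the same $s$. The demand-weighted average of $1/r$ is thus $H_K/K$. Summing over the cycle gives a loss of at least

$$
nR\Big(\alpha_\star-\frac{H_K}{\rho K}\Big)-n\kappa ,
$$

which proves (a).

*(b)* At the start of a period, let $x_i$ be the stocks. Set $c_i=p(x_i)\in[0,1]$ and $\bar c=\frac1k\sum_ic_i$, and offer the budget

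$$
\Big\{u\ge0:\sum_ic_iu_i\le(\bar c+1)/\rho\Big\}.
$$

Sort the locations by decreasing $c_i$ and deal them cyclically into $k$ blocks of size $k$. The sums of $c_i$ over the blocks differ by at most one, so each is at most $\bar c+1$. A reference plan can therefore fill any one block.

Let $y_i$ be the stocks after the order, and let $\delta_t=\sum_i(p(x_i)-p(y_i))$. Give unit demands to a block with the largest sum of $p(y_i)$. This sum is at least $\bar c-\delta_t/k$.

Now take $\Phi=\sum_iP(x_i)\in[0,n\kappa]$. By concavity, the order raises $\Phi$ by at most $(\bar c+1)/\rho$. Applying (12) to each location of the chosen block gives

$$
(\text{loss in period }t)-(\text{change in }\Phi)\ge k\alpha_\star-\frac{1+\delta_t/k}{\rho}.
$$

The quantity $\sum_ip(x_i)$ starts at zero and stays nonnegative. In period $t$, the order lowers it by $\delta_t$ and the demand raises it by at most $k$. Hence $\sum_{t<T}\delta_t\le kT$. Summing over $t<T$ proves (b).

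*(c)* Start with the set of all locations, and repeat the following $R$ times. Split the current set into $K$ blocks of equal size $s$, and let $s$ periods pass. In the last of them, give unit demands to a block with the smallest mean cumulative orders. Make that block the current set.

The sequence is servable as in (a). Each repetition raises the mean cumulative orders of the current set by at most $1/(\rho K)$. The final location has thus received at most $R/(\rho K)$ beyond its initial stock $\kappa$, while its demand is $R$. ∎

### 3.5. Critical stock events

In [3], service is measured by the fraction of periods that end with positive stock. Under general supply sets, no positive level of this kind can be certified in large networks. Indeed, Theorem 6(c) empties some location, and the location stays empty if supply and demand then cease. An arbitrarily small steady supply restores the guarantee.

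**Corollary 7.** *Suppose that the sequence is servable and that $W_{t,i}<W^{\max}$. Give each location an additional reserve of capacity $W^{\max}$, initially full. At the start of each period, top it up by at most $b>0$ from a separate supply. Run the policy of Theorem 4, and use the reserve only for demand that this policy misses. Then the number of times $t\in\{1,\dots,T\}$ at which location $i$ has no stock at all is at most*

$$
\frac1b\Big(\alpha D_{T,i}+\frac{\sigma_i\ln n}{2(\alpha-\alpha_\star)}\Big).
$$

*Proof.* If the reserve is full after it is topped up, the period ends with positive stock. In every other period, the reserve has received exactly $b$. Its total receipts do not exceed its total withdrawals, which are at most $L_{T,i}$. Now apply (10) with $N_T^*=0$. ∎

## 4. Numerical illustration

The table evaluates the optimal fill rate (1). No simulation is involved.

| | $\kappa=1$ | $\kappa=2$ | $\kappa=3$ | $\kappa=4$ |
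|---|---|---|---|---|
| $\rho=1$ | 63.2% | 78.6% | 85.0% | 88.5% |
| $\rho=0.8$ | 68.8% | 85.6% | 92.2% | 95.4% |
| $\rho=0.5$ | 78.7% | 94.4% | 98.5% | 99.6% |

The upper left entry is the known value $1-1/e$. The guarantees of [11] are 66.7% for doubled storage and 66.7% for doubled supply. The optimal values are 78.6% and 78.7%.

For $\rho=1$, (4) shows that $m(\kappa)$ is the expected number of uniform variables needed for their sum to exceed $\kappa$. Renewal theory [18, Ch. XI] then gives

$$
\alpha_\star=\frac1{2\kappa+2/3+o(1)}\qquad(\kappa\to\infty).
$$

Without spare supply, a 95% fill rate thus requires about ten times the storage of the clairvoyant planner.

For $\rho<1$, the series (4) approaches $1/(1-\rho)$ exponentially fast, so $\alpha_\star$ decays exponentially in $\kappa$. With a fifth of the supply to spare, four times the clairvoyant storage is enough for 95%.

## 5. Discussion

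A service level can be certified without a safe action. The threshold is the Poisson fill rate (1), which gives an exact exchange rate between storage, spare supply and service. Integral action extends this rate from the network as a whole to each location, at the price of an additive term of order $\ln n$.

The threshold is a worst case over networks, and particular small networks can do better. For a constant pool with equal locations and $\rho=1$, a storage factor of order $\ln n$ avoids all losses [19, 20]. The exponential size of the network in Theorem 6(a) is therefore unavoidable. Theorem 6(b) shows that polynomially many locations suffice when purchase prices vary. We have not determined the exact value for each finite $n$, nor whether (3) can hold at $\alpha=\alpha_\star$ itself.

As in [3], the good is divisible, orders arrive at once and lost demand is observed. The exact threshold with lead times or censored demand remains open.
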